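# A Short Proof of Fast Evaluation for Relevant Quantities of Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Bao, and Zhang gave a nearly linear time algorithm that approximates five measures of conflict, disagreement, and polarization in the Friedkin–Johnsen model, for connected undirected weighted graphs and opinions in $[0,1]$. We give a short proof of their theorem, in which one chain of inequalities replaces their three error analyses. The proof establishes the accuracy of their algorithm for every nonconstant opinion vector. Their running time bound follows when the largest edge weight and the reciprocal norm of the centered opinions are polynomially bounded. After a small change to the algorithm, which then makes one solver call instead of two, we obtain both guarantees for all opinions in $[0,1]$ and all positive weights.

## 1 Introduction

Discussions in social networks seldom end in consensus, and the Friedkin–Johnsen (FJ) model [3] is a standard tool for measuring the differences that remain. Internal conflict, disagreement, polarization, controversy, and the disagreement-controversy index are all quadratic functions of its equilibrium [2, 6, 7]. On a large network the equilibrium is computed only approximately, so one needs to know how its error affects these measures.

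The main theorem of Xu, Bao, and Zhang [12, Theorem 4.1] concerns a connected graph with $n$ nodes, $m$ edges, and ratio $r$ between the largest and smallest edge weights. It states that their algorithm APPROXIM estimates all five measures to relative error $\epsilon$ in expected time $O(m\log^4 n\log(r/\epsilon))$. The proof has three lemmas, one each for squared norms, disagreement, and internal conflict. Each lemma starts again from the guarantee of a linear system solver and derives its own tolerance. The last two also need their own lower bounds on the quantity being estimated.

In this paper, we replace these lemmas by one observation: *if the Euclidean error in a vector is small compared with that vector's deviation from its mean, then all the measures are accurate at once.* This statement (Lemma 4.2) involves neither the opinion model nor the solver, and its proof is one chain of inequalities followed by the triangle inequality. One more chain verifies its hypothesis for the algorithm. The only result we import is the solver that the algorithm itself calls.

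The running time needs a correction. The tolerance used in APPROXIM tends to zero as the opinions approach a constant vector, or as all weights are scaled up. Hence the solver's time bound does not give the stated running time on all inputs. For APPROXIM as printed, we prove accuracy for all nonconstant opinions, and the time bound when these two effects are polynomially bounded. We then prove both guarantees without these restrictions for a variant that centers the solver's output and uses a tolerance depending only on $n$, $r$, and $\epsilon$.

**Related work.** The closest work is [12]. We take from it the estimators, their expression as squared norms, and the concluding use of the triangle inequality with error $\epsilon/3$. Its solver-based method was later extended to heterogeneous stubbornness [13] and to signed graphs [14]. Other algorithms give different guarantees. They include sublinear-time estimates with additive error [8], local iterations whose time bound depends on the maximum degree [11], and sampling methods [10].

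Our ingredients are standard. The eigenvalue bounds in Lemma 2.1 are known, and [12] quotes them from [5, 9]. We include the usual path argument. The fact that centering commutes with taking the equilibrium appears in [7]. The passage from energy error to Euclidean error for mean-zero vectors appears, for Laplacians, in Li and Schild [5, Lemma 2.10], and we use the same idea for $I+L$. Our contribution is to reduce all five estimates to one condition and to verify that condition for both algorithms.

## 2 Preliminary

This section fixes notation and proves the one fact about graphs that we need.

### 2.1 Graph and Laplacian Matrix

As in [12], $\mathcal G=(V,E,w)$ is a connected undirected simple graph with positive edge weights. It has $n\ge2$ nodes and $m$ edges. Its smallest and largest weights are $w_{\min}$ and $w_{\max}$, and $r=w_{\max}/w_{\min}$. The Laplacian $L$ is the symmetric positive semidefinite matrix with
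$$x^\top Lx=\sum_{\{i,j\}\in E}w_{ij}(x_i-x_j)^2 .$$
In particular $L\mathbf 1=0$, where $\mathbf 1$ is the all-ones vector.

We write $\|x\|$ for the Euclidean norm and $\bar x=x-\frac{\mathbf 1^\top x}{n}\mathbf 1$ for the centered part of $x$. Centering is an orthogonal projection, so $\|\bar x\|\le\|x\|$. Logarithms are to base 2, and arithmetic operations are exact and have unit cost.

### 2.2 Range of the Spectrum

Put
$$a=\frac{w_{\min}}{n^2},\qquad b=n\,w_{\max},\qquad \kappa=\frac ba=n^3r .$$

**Lemma 2.1.** *Every $x\in\mathbb R^n$ satisfies $a\|\bar x\|^2\le x^\top Lx\le b\|\bar x\|^2$.*

**Proof.** We use the identity $\sum_{i<j}(x_i-x_j)^2=n\|\bar x\|^2$. The upper bound follows at once. For the lower bound, join $i$ to $j$ by a path with fewer than $n$ edges. The Cauchy–Schwarz inequality along this path gives $(x_i-x_j)^2\le n\,x^\top Lx/w_{\min}$. Summing over fewer than $n^2$ pairs gives $n\|\bar x\|^2\le n^3\,x^\top Lx/w_{\min}$. $\square$

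Thus the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $[a,b]$. With the convention $L^0=I$, it follows that
$$a^{k/2}\|\bar x\|\le\|L^{k/2}x\|\le b^{k/2}\|x\|\qquad(x\in\mathbb R^n,\ k=0,1,2).\tag{1}$$

## 3 Friedkin–Johnsen Model and Its Relevant Quantities

We now recall the model and write its measures in a common form.

### 3.1 Friedkin–Johnsen Model

Node $i$ has a fixed internal opinion $s_i\in[0,1]$. It repeatedly sets its expressed opinion to a weighted average of $s_i$ and the expressed opinions of its neighbors. The equilibrium is [1, 3]
$$z=T^{-1}s,\qquad\text{where } T=I+L .$$
Let $\mu=\mathbf 1^\top s/n$ be the mean internal opinion.

### 3.2 Measures for Conflict, Disagreement, Polarization, and Controversy

The internal conflict, disagreement, polarization, controversy, and disagreement-controversy index are, respectively,
$$C_{\rm I}=\|s-z\|^2,\quad D=z^\top Lz,\quad P=\|\bar z\|^2,\quad C=\|z\|^2,\quad I_{\rm dc}=D+C .$$

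**Proposition 3.1.** *We have $z=\bar z+\mu\mathbf 1$ and $T\bar z=\bar s$. Moreover,*
$$C_{\rm I}=\|Lz\|^2,\qquad D=\|L^{1/2}\bar z\|^2,\qquad P=\|\bar z\|^2,\qquad C=\|z\|^2 .\tag{2}$$

**Proof.** Since $T$ is symmetric and $T\mathbf 1=\mathbf 1$, we have $\mathbf 1^\top z=\mathbf 1^\top Tz=\mathbf 1^\top s$. Hence $z=\bar z+\mu\mathbf 1$ and $T\bar z=s-\mu\mathbf 1=\bar s$. The formulas in (2) follow from $s-z=Lz$ and $L\mathbf 1=0$. $\square$

## 4 Fast Approximation Algorithm and Its Analysis

In this section, we state the solver, prove the approximation lemma, and then give the algorithms and the main theorem. Write $\|x\|_T=\sqrt{x^\top Tx}$.

The matrix $T$ is symmetric and diagonally dominant, with $n+2m=O(m)$ nonzero entries. The following is therefore a special case of the theorem of Koutis, Miller, and Peng [4, Theorem 4.6]. Their time bound is stronger, but we use the one assumed in [12].

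**Lemma 4.1 (solver [4]).** *Given $x\in\mathbb R^n$ and $\delta\in(0,\frac12)$, an algorithm $\mathrm{SOLVE}(T,x,\delta)$ returns a vector $y$ with*
$$\|y-T^{-1}x\|_T\le\delta\,\|T^{-1}x\|_T$$
*in expected time $O(m\log^3n\log(1/\delta))$.*

Fix $\epsilon\in(0,\frac12)$. For nonnegative numbers $\alpha$ and $\beta$, write $\alpha\approx_\epsilon\beta$ if each is at most $1+\epsilon$ times the other. This relation is preserved by addition. Since $1/(1+\epsilon)\ge1-\epsilon$, it implies $(1-\epsilon)\alpha\le\beta\le(1+\epsilon)\alpha$, which is the notion of $\epsilon$-approximation in [12].

**Lemma 4.2.** *Suppose $u,v\in\mathbb R^n$ satisfy $\|v-u\|\le\frac{\epsilon}{3\kappa}\|\bar u\|$. Then $\|L^{k/2}v\|^2\approx_\epsilon\|L^{k/2}u\|^2$ for $k=0,1,2$.*

**Proof.** We have $b^{k/2}/a^{k/2}=\kappa^{k/2}\le\kappa$. Applying both sides of (1),
$$\|L^{k/2}(v-u)\|\;\le\; b^{k/2}\,\frac{\epsilon}{3\kappa}\|\bar u\|\;\le\;\frac\epsilon3\,a^{k/2}\|\bar u\|\;\le\;\frac\epsilon3\,\|L^{k/2}u\| .$$
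By the triangle inequality, $\|L^{k/2}v\|^2$ lies between $(1-\frac\epsilon3)^2$ and $(1+\frac\epsilon3)^2$ times $\|L^{k/2}u\|^2$. Finally, $(1+\frac\epsilon3)^2\le1+\epsilon$, and $(1+\epsilon)(1-\frac\epsilon3)^2\ge(1+\epsilon)(1-\frac{2\epsilon}3)\ge1$ because $\epsilon<\frac12$. $\square$

Both algorithms compute estimates $\tilde z$ of $z$ and $q$ of $\bar z$. They then return, in $O(m)$ further operations,
$$\tilde C_{\rm I}=\|L\tilde z\|^2,\quad \tilde D=q^\top Lq,\quad \tilde P=\|q\|^2,\quad \tilde C=\|\tilde z\|^2,\quad \tilde I_{\rm dc}=\tilde D+\tilde C .\tag{3}$$
Algorithm 1 is that of [12], written in our notation. Algorithm 2 is the centered variant.

> **Algorithm 1: APPROXIM$(\mathcal G,s,\epsilon)$**
>
> 1. Set $\delta_1=\dfrac{\epsilon\,w_{\min}\|\bar s\|}{3w_{\max}n^3(nw_{\max}+1)\sqrt n}=\dfrac{\epsilon\|\bar s\|}{3\kappa(1+b)\sqrt n}$.
> 2. Compute $\tilde z=\mathrm{SOLVE}(T,s,\delta_1)$ and $q=\mathrm{SOLVE}(T,\bar s,\delta_1)$.
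> 3. Return the estimates (3).

> **Algorithm 2: CENTERED$(\mathcal G,s,\epsilon)$**
>
> 1. Set $\delta_2=\epsilon/(3\kappa^{3/2})$.
> 2. Compute $y=\mathrm{SOLVE}(T,\bar s,\delta_2)$, and set $q=\bar y$ and $\tilde z=q+\mu\mathbf 1$.
> 3. Return the estimates (3).

**Theorem 4.3.** *Let $\mathcal G$ be a connected undirected simple graph with $n\ge2$ nodes, $m$ edges, and positive weights. Let $s\in[0,1]^n$ and $\epsilon\in(0,\frac12)$.*

*(i) On every such input, CENTERED returns estimates satisfying*
$$\tilde C_{\rm I}\approx_\epsilon C_{\rm I},\quad \tilde D\approx_\epsilon D,\quad \tilde P\approx_\epsilon P,\quad \tilde C\approx_\epsilon C,\quad \tilde I_{\rm dc}\approx_\epsilon I_{\rm dc}.\tag{4}$$
*Its expected running time is $O(m\log^3n\log(nr/\epsilon))$, and hence $O(m\log^4n\log(r/\epsilon))$.*

*(ii) If $s$ is not constant, then APPROXIM also satisfies (4). It has the same time bound if, in addition, $w_{\max}$ and $1/\|\bar s\|$ are at most $(nr/\epsilon)^{c}$ for a fixed constant $c$.*

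**Proof.** It suffices for (4) that
$$\|\tilde z-z\|\le\frac{\epsilon}{3\kappa}\|\bar z\|\qquad\text{and}\qquad\|q-\bar z\|\le\frac{\epsilon}{3\kappa}\|\bar z\| .\tag{5}$$
Indeed, $z$ and $\bar z$ both have centered part $\bar z$, so Lemma 4.2 then applies to $(u,v)=(z,\tilde z)$ and to $(u,v)=(\bar z,q)$. By (2) and (3), this gives the first four relations in (4). The fifth follows by addition.

*(i)* Let $e=y-\bar z$, so that $\tilde z-z=q-\bar z=\bar e$. By Lemmas 2.1 and 4.1,
$$(1+a)\|\bar e\|^2\;\le\;\|e\|^2+e^\top Le\;=\;\|e\|_T^2\;\le\;\delta_2^2\|\bar z\|_T^2\;\le\;\delta_2^2(1+b)\|\bar z\|^2 .$$
Since $(1+b)/(1+a)\le b/a=\kappa$, we get $\|\bar e\|\le\delta_2\sqrt\kappa\,\|\bar z\|$, which is (5).

*(ii)* Let $x\in\{s,\bar s\}$, and let $e$ be the error of the solver on $x$. We have $T\succeq I$, $\|x\|\le\sqrt n$, and $\|\bar s\|=\|T\bar z\|\le(1+b)\|\bar z\|$. Therefore
$$\|e\|\;\le\;\|e\|_T\;\le\;\delta_1\sqrt{x^\top T^{-1}x}\;\le\;\delta_1\sqrt n\;=\;\frac{\epsilon\|\bar s\|}{3\kappa(1+b)}\;\le\;\frac{\epsilon}{3\kappa}\|\bar z\| ,$$
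which is again (5).

*Running time.* Since $\kappa=n^3r$, we have $\log(1/\delta_2)=O(\log(nr/\epsilon))$. The same holds for $\delta_1$ under the additional assumption in (ii). Lemma 4.1 now gives the first time bound. The second follows from $\log(nr/\epsilon)\le2\log n\,\log(r/\epsilon)$, which holds because $n\ge2$ and $r/\epsilon>2$. $\square$

**Remark 4.4 (the restriction in (ii)).** We do not claim the unrestricted time bound for APPROXIM as printed. If $s$ is constant, that algorithm calls the solver with tolerance zero. If a nonconstant $s$ is replaced by $ts$ with $0<t\le1$, then $n$, $m$, $r$, and $\epsilon$ are unchanged, while $\delta_1$ is multiplied by $t$. An unrestricted bound would thus require solving $Tz=s$ to arbitrarily small relative error in a time independent of that error. Lemma 4.1 does not provide this. Part (i) gives the accuracy and running time stated in [12] with no such restriction.

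**Remark 4.5 (the internal conflict).** The lemma on internal conflict in [12] is stated for $\|Lq\|^2$, whereas APPROXIM returns $\|L\tilde z\|^2$. Part (ii) covers the value actually returned, with the original tolerance.

## 5 Conclusion

We gave a short proof that the five relevant quantities of the FJ model on a connected undirected weighted graph can be approximated to relative error $\epsilon$ in expected time $O(m\log^4n\log(r/\epsilon))$. All five estimates follow from the single condition (5). The algorithm of Xu, Bao, and Zhang meets this condition for nonconstant opinions. Its centered variant meets it for all opinions in $[0,1]$, with one solver call and within the stated time.
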